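# A short proof of superlinear convergence for the Riemannian symmetric rank-one trust-region method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang, Absil and Gallivan proved that the symmetric rank-one trust-region method on a $d$-dimensional Riemannian manifold converges $d+1$-step q-superlinearly. A short, self-contained proof of their theorem is presented. It consists in passing to the limit in blocks of consecutive iterations. In the limit the geometry disappears, and the errors of the Hessian approximations become symmetric matrices with nested kernels. A dimension count then replaces the hereditary and singular-value estimates on which the earlier proofs, Euclidean and Riemannian, are built. The proof does not use the two Lipschitz assumptions of the original theorem, and it gives the conclusion with $d$ steps as well as with $d+1$.

**Key words:** Riemannian optimization; symmetric rank-one update; trust-region method; superlinear convergence; Dennis–Moré condition

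**Mathematics Subject Classification:** 65K05, 90C48, 90C53

## 1 Introduction

Let $f$ be a real-valued function on a Riemannian manifold $\mathcal M$ of dimension $d\ge1$. This paper concerns the rate at which the Riemannian symmetric rank-one trust-region method (RTR-SR1) of Huang, Absil and Gallivan [HAG15] solves the problem

$$\min_{x\in\mathcal M} f(x). \tag{1}$$

For a quadratic function on $\mathbb R^d$ with Hessian $H$, the symmetric rank-one (SR1) update is easy to understand. If $\mathcal B_k$ is the current approximation of $H$, the update preserves the kernel of $\mathcal B_k-H$ and adds the current step to it. Hence at most $d$ steps can fall outside the current kernel. This is the classical hereditary property of SR1; see [NW06, §6.2], or the proof of [YLZC21, Lemma 8] for the formulation with kernels.

For general functions, the established approach is to make each part of this reasoning quantitative. Conn, Gould and Toint [CGT91] bounded by induction the error in past secant equations, and deduced that $\mathcal B_k$ converges to the Hessian if the steps are uniformly linearly independent. Arguillère [Arg13] extended their argument to arbitrary convergent sequences of symmetric matrices. Khalfan, Byrd and Schnabel [KBS93] dispensed with independence by studying the singular values of matrices of normalized steps, and Byrd, Khalfan and Schnabel [BKS96] obtained from this the $d+1$-step q-superlinear convergence of the Euclidean SR1 trust-region method. The Riemannian result [HAG15, Theorem 3.18] follows the same route. It is preceded by sixteen lemmas, many of which serve to compare vectors and operators in different tangent spaces. We know of no simpler proof in the literature.

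In this paper we take the limit first and use the hereditary property afterwards, when it has become exact. In a fixed chart, blocks of consecutive Hessian errors and normalized steps have convergent subsequences, and the quadratic argument applies to their limits (Lemma 3.3). No past secant equation has to be tracked and no singular value has to be estimated. Neither parallel translation nor compositions of vector transports appear. The treatment of the trust-region radius remains that of [BKS96, HAG15], in a shortened form. The proofs rely only on Taylor's formula, the inverse function theorem and the Bolzano–Weierstrass theorem.

Section 2 recalls the method. Section 3 lists the assumptions and proves the convergence result, Theorem 3.5. Section 4 compares the outcome with the original analysis.

## 2 The RTR-SR1 method

We write $g$ for the Riemannian metric and $\|\cdot\|$ for the associated norms of tangent vectors and operators. The method uses two further objects [AMS08]. A *retraction* is a smooth map $(x,s)\mapsto R_x(s)$ from the tangent bundle to $\mathcal M$ with $R_x(0)=x$ and $\mathrm DR_x(0)=\mathrm{id}$. An *isometric vector transport* is a family of linear isometries $\mathcal T_{x,s}:\mathrm T_x\mathcal M\to \mathrm T_{R_x(s)}\mathcal M$, smooth in $(x,s)$, with $\mathcal T_{x,0}=\mathrm{id}$.

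**Algorithm 1** (RTR-SR1 [HAG15, Algorithm 1])

*Input:* $x_0\in\mathcal M$; a self-adjoint operator $\mathcal B_0$ on $\mathrm T_{x_0}\mathcal M$; parameters $\Delta_0>0$, $\nu\in(0,1)$, $c\in(0,0.1)$ and $0<\tau_1<1<\tau_2$.

For $k=0,1,2,\dots$:

1. Compute $s_k\in \mathrm T_{x_k}\mathcal M$ with $\|s_k\|\le\Delta_k$ by approximately minimizing, under this constraint,
$$m_k(s)=f(x_k)+g(\operatorname{grad}f(x_k),s)+\tfrac12 g(s,\mathcal B_ks).$$

2. Set
$$\rho_k=\frac{f(x_k)-f(R_{x_k}(s_k))}{m_k(0)-m_k(s_k)},\qquad y_k=\mathcal T_{x_k,s_k}^{-1}\operatorname{grad}f(R_{x_k}(s_k))-\operatorname{grad}f(x_k),$$
and $r_k=y_k-\mathcal B_ks_k$.

3. If $r_k=0$ or $|g(r_k,s_k)|<\nu\|r_k\|\|s_k\|$, set $\tilde{\mathcal B}_{k+1}=\mathcal B_k$. Otherwise set
$$\tilde{\mathcal B}_{k+1}w=\mathcal B_kw+\frac{g(r_k,w)}{g(r_k,s_k)}\,r_k,\qquad w\in \mathrm T_{x_k}\mathcal M. \tag{2}$$

4. If $\rho_k>c$, *accept* the step: set $x_{k+1}=R_{x_k}(s_k)$ and $\mathcal B_{k+1}=\mathcal T_{x_k,s_k}\tilde{\mathcal B}_{k+1}\mathcal T_{x_k,s_k}^{-1}$. Otherwise *reject* it: set $x_{k+1}=x_k$ and $\mathcal B_{k+1}=\tilde{\mathcal B}_{k+1}$.

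5. Set
$$\Delta_{k+1}=\begin{cases}\tau_2\Delta_k&\text{if }\rho_k>3/4\text{ and }\|s_k\|\ge0.8\Delta_k,\\ \tau_1\Delta_k&\text{if }\rho_k<0.1,\\ \Delta_k&\text{otherwise.}\end{cases}$$

Step 3 spells out the usual convention for $r_k=0$. Since the transport is isometric, every $\mathcal B_k$ is self-adjoint. Since $c<0.1$, every rejection shrinks the radius, and the radius can grow only after an accepted step.

## 3 Convergence analysis of RTR-SR1

### 3.1 Notation and standing assumptions

As in [HAG15, §§3.1 and 3.3], $f$ is of class $C^2$ and Algorithm 1 generates an infinite sequence $\{x_k\}$ that converges to a point $x^*$. In particular every $\rho_k$ is defined, so $s_k\neq0$. The five assumptions below are in force throughout Section 3.

The first three are [HAG15, Assumptions 3.1, 3.2 and 3.5].

**Assumption 3.1.** *There is $M>0$ such that $\|\mathcal B_k\|\le M$ for all $k$.*

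**Assumption 3.2.** *The gradient of $f$ vanishes at $x^*$, and its Hessian there is positive definite.*

**Assumption 3.3.** *For all $k$, $|g(r_k,s_k)|\ge\nu\|r_k\|\|s_k\|$.*

The fourth is [HAG15, Assumption 3.6], with the definition of a totally retractive neighborhood written out.

**Assumption 3.4.** *There are a neighborhood $\mathcal U$ of $x^*$ and $\delta>0$ such that, for each $x\in\mathcal U$, $R_x$ maps the ball $\{s\in \mathrm T_x\mathcal M:\|s\|<\delta\}$ diffeomorphically onto a set containing $\mathcal U$. Moreover, for all large $k$ and all $t\in[0,1]$, $R_{x_k}(ts_k)\in\mathcal U$.*

The fifth consists of the accuracy conditions [HAG15, (9) and (10)] on Step 1.

**Assumption 3.5.** *There are $\sigma_1,\sigma_2,\theta>0$ such that, for all $k$,*

$$m_k(0)-m_k(s_k)\ge\sigma_1\|\operatorname{grad}f(x_k)\|\min\Big\{\Delta_k,\ \sigma_2\frac{\|\operatorname{grad}f(x_k)\|}{\|\mathcal B_k\|}\Big\}, \tag{3}$$

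$$\|\mathcal B_ks_k+\operatorname{grad}f(x_k)\|\le\|\operatorname{grad}f(x_k)\|^{1+\theta}\quad\text{if }\|s_k\|\le0.8\Delta_k. \tag{4}$$

The remaining hypotheses of [HAG15, Theorem 3.18] are Lipschitz conditions on the Hessians of $f$ and of $f\circ R_x$. We do not assume them.

We work in normal coordinates centered at $x^*$, discarding finitely many iterations when necessary. Points and tangent vectors are then elements of $\mathbb R^d$, operators are matrices, and $x^*=0$. With $|\cdot|$ the Euclidean norm, $\operatorname{dist}(x_k,x^*)=|x_k|$.

The metric at $x_k$ reads $g(v,w)=v^TG_kw$, where $G_k\to I$. Hence $\|\cdot\|$ at $x_k$ and $|\cdot|$ agree up to a factor that tends to $1$ uniformly, and they are interchangeable inside $O(\cdot)$ and $o(\cdot)$. As usual, $a_k=o(b_k)$ means that, for every $\epsilon>0$, $|a_k|\le\epsilon b_k$ for all large $k$ under consideration.

Let $H$ be the matrix of second partial derivatives of $f$ at $0$. Because $0$ is a critical point and the metric there is the identity, $H$ represents $\operatorname{Hess}f(x^*)$ and is also the Jacobian of $\operatorname{grad}f$ at $0$. Thus $H$ is symmetric positive definite, and

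$$\operatorname{grad}f(x_k)=Hx_k+o(|x_k|),\qquad f(x_k)-f(x^*)=\tfrac12x_k^THx_k+o(|x_k|^2). \tag{5}$$

By (3) and Step 4, $f(x_k)$ is nonincreasing, with limit $f(x^*)$. The numbers $h_k=(f(x_k)-f(x^*))^{1/2}$ therefore satisfy

$$h_{k+1}\le h_k,\qquad h_k=O(|x_k|),\qquad |x_k|=O(h_k). \tag{6}$$

### 3.2 Local convergence analysis

The first lemma is the part of [HAG15, Lemma 3.6] that we need. It is the only place where Assumption 3.4 is used.

**Lemma 3.1.** *The steps $s_k$, whether accepted or rejected, tend to $0$.*

*Proof.* Let $k$ be large and let $L$ be the inverse of $R_{x_k}$ on the ball of radius $\delta$. By Assumption 3.4, the function $t\mapsto\|L(R_{x_k}(ts_k))\|$ is continuous and less than $\delta$ on $[0,1]$. It equals $t\|s_k\|$ whenever $t\|s_k\|<\delta$. Hence $\|s_k\|<\delta$, since otherwise the function would take the value $\delta$ at $t=\delta/\|s_k\|$.

The inverse function theorem, applied to $(x,s)\mapsto(x,R_x(s))$ at $(0,0)$, gives vectors $\xi_k\to0$ with $R_{x_k}(\xi_k)=x_{k+1}$ for large $k$. As $R_{x_k}$ is injective on the ball, $s_k=\xi_k$ whenever $k$ is large and $s_k$ is accepted. So the accepted steps tend to $0$, and we are done unless there are infinitely many rejections.

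In that case, fix $\epsilon>0$. The radius grows only after an accepted step, and then $\Delta_{k+1}\le\tau_2\|s_k\|/0.8$. Hence $\Delta_{k+1}\le\max\{\Delta_k,\epsilon\}$ for large $k$. Since each rejection multiplies the radius by $\tau_1$, the radius eventually enters $(0,\epsilon]$ and stays there. Thus $\|s_k\|\le\Delta_k\to0$. □

The second lemma says that, to leading order, the algorithm sees a quadratic function on a Euclidean space.

**Lemma 3.2.** *As $k\to\infty$,*

$$R_{x_k}(s_k)=x_k+s_k+o(|s_k|), \tag{7}$$

$$y_k=Hs_k+o(|s_k|), \tag{8}$$

$$f(R_{x_k}(s_k))=f(x_k)+g(\operatorname{grad}f(x_k),s_k)+\tfrac12s_k^THs_k+o(|s_k|^2). \tag{9}$$

*Proof.* By Lemma 3.1, $(x_k,s_k)\to(0,0)$. So every map $\Psi$ of class $C^1$ near $(0,0)$ satisfies

$$\Psi(x_k,s_k)-\Psi(x_k,0)=\int_0^1 \mathrm D_s\Psi(x_k,ts_k)s_k\,dt=\mathrm D_s\Psi(0,0)s_k+o(|s_k|).$$

The choice $\Psi(x,s)=R_x(s)$ gives (7). The choice $\Psi(x,s)=\mathcal T_{x,s}^{-1}\operatorname{grad}f(R_x(s))$ gives (8). Here $\mathrm D_s\Psi(0,0)=H$, because the derivative of $\mathcal T^{-1}$ is multiplied by $\operatorname{grad}f(0)=0$.

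The function $\Phi(x,s)=f(R_x(s))$ is $C^2$, and $\mathrm D_s\Phi(x,0)s=g(\operatorname{grad}f(x),s)$. Also $\mathrm D_s^2\Phi(0,0)=H$, because the second derivative of $R$ is multiplied by $\mathrm Df(0)=0$. Taylor's formula for $\Phi(x_k,\cdot)$ and the continuity of $\mathrm D_s^2\Phi$ at $(0,0)$ give (9). □

The third lemma is the core of the proof. It shows that most steps satisfy the condition of Dennis and Moré [DM74], and it takes the place of [HAG15, Lemmas 3.10–3.14].

**Lemma 3.3.** *For every integer $p\ge d$ there is a set $\mathcal G$ of indices that omits at most $d-1$ of any $p$ consecutive indices and satisfies*

$$\mathcal B_ks_k=Hs_k+o(|s_k|)\qquad\text{as }k\to\infty\text{ in }\mathcal G. \tag{10}$$

*Proof.* Put $E_k=\mathcal B_k-H$ and $u_k=s_k/|s_k|$. Both sequences are bounded, and (8) gives $r_k/|s_k|=-E_ku_k+o(1)$. By (2) and Assumption 3.3,

$$\tilde{\mathcal B}_{k+1}s_k=y_k,\qquad \|(\tilde{\mathcal B}_{k+1}-\mathcal B_k)w\|\le\frac{|g(r_k,w)|}{\nu\|s_k\|}\quad\text{for all }w,$$

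and both relations also hold when $r_k=0$. Since $\mathcal T_{x_k,s_k}\to I$ and $\mathcal B_{k+1}$ is bounded, Step 4 gives $\tilde{\mathcal B}_{k+1}=\mathcal B_{k+1}+o(1)$. Together with (8), this yields, for each fixed $w\in\mathbb R^d$,

$$E_{k+1}u_k\to0,\qquad |(E_{k+1}-E_k)w|\le\nu^{-1}|w^TE_ku_k|+o(1). \tag{11}$$

Let $\eta_k$ be the $d$th largest of the $p$ numbers $|E_{k+j}u_{k+j}|$, $0\le j<p$. We claim that $\eta_k\to0$. If not, there is a subsequence of indices $k$ along which $\eta_k$ is bounded away from $0$ and

$$E_{k+j}\to A_j,\qquad u_{k+j}\to v_j\qquad(-1\le j\le p).$$

Then $A_jv_j\ne0$ for at least $d$ values of $j\in\{0,\dots,p-1\}$. The $v_j$ are unit vectors. The $A_j$ are symmetric, because $G_k\mathcal B_k$ and $H$ are symmetric and $G_k\to I$. In the limit, (11) becomes

$$A_{j+1}v_j=0,\qquad |(A_{j+1}-A_j)w|\le\nu^{-1}|v_j^TA_jw|\qquad(-1\le j<p).$$

Thus $\ker A_{j+1}$ contains both $v_j$ and $\ker A_j$, and we have

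$$0\neq v_{-1}\in\ker A_0\subseteq\ker A_1\subseteq\dots\subseteq\ker A_p\subseteq\mathbb R^d.$$

The inclusion $\ker A_j\subseteq\ker A_{j+1}$ is strict whenever $A_jv_j\ne0$. Therefore $\dim\ker A_p\ge d+1$, which is impossible. This proves the claim.

Let $\mathcal G$ be the union over $k$ of the sets $\{i:k\le i<k+p,\ |E_iu_i|\le\eta_k\}$. By the definition of $\eta_k$, it omits at most $d-1$ of any $p$ consecutive indices. Since $\eta_k\to0$, it satisfies (10). □

The last lemma describes the steps that satisfy (10). It is a qualitative form of estimates in [BKS96, Lemmas 2.4 and 2.5] and [HAG15, Lemmas 3.15 and 3.16].

**Lemma 3.4.** *Let $\mathcal G$ be an infinite set of indices satisfying (10). Then, as $k\to\infty$ in $\mathcal G$:*

*(i) $\|s_k\|=O(h_k)$;*

*(ii) $\rho_k\to1$;*

*(iii) $h_{k+1}=o(h_k)$ along those $k$ for which $\|s_k\|\le0.8\Delta_k$.*

*Proof.* Let $k\in\mathcal G$ be large. By (10),

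$$g(s_k,\mathcal B_ks_k)=s_k^THs_k+o(|s_k|^2). \tag{12}$$

Since $H$ is positive definite and $m_k(s_k)\le m_k(0)$, there is a constant $\kappa>0$ such that

$$\kappa\|s_k\|^2\le\tfrac12g(s_k,\mathcal B_ks_k)\le-g(\operatorname{grad}f(x_k),s_k).$$

Hence $\kappa\|s_k\|\le\|\operatorname{grad}f(x_k)\|$, and (i) follows from (5) and (6).

Inserting this bound, $\Delta_k\ge\|s_k\|$ and $\|\mathcal B_k\|\le M$ in (3), we get

$$m_k(0)-m_k(s_k)\ge\sigma_1\kappa\min\{1,\sigma_2\kappa/M\}\,\|s_k\|^2.$$

By (9) and (12), the numerator and denominator of $\rho_k$ differ by $o(|s_k|^2)$. This proves (ii). In particular, $s_k$ is accepted.

Finally, suppose that $\|s_k\|\le0.8\Delta_k$. By (i) and (6), $|s_k|=O(|x_k|)$. So (5), (10) and (4) give

$$H(x_k+s_k)=\operatorname{grad}f(x_k)+\mathcal B_ks_k+o(|x_k|)=o(|x_k|).$$

By (7), $x_{k+1}=x_k+s_k+o(|s_k|)=o(|x_k|)$, and (iii) follows from (6). □

It remains to show that the trust region does not obstruct these steps. For this we follow the ratio $h_k/\Delta_k$, an idea taken from [BKS96, Lemma 2.6]. The case $\ell=d+1$ of the following theorem contains [HAG15, Theorem 3.18].

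**Theorem 3.5.** *Let $f\in C^2$, let Algorithm 1 generate a sequence $x_k\to x^*$, and let Assumptions 3.1–3.5 hold. Then, for every integer $\ell\ge d$, the convergence is $\ell$-step q-superlinear:*

$$\operatorname{dist}(x_{k+\ell},x^*)=o\big(\operatorname{dist}(x_k,x^*)\big).$$

*Proof.* Choose $p\ge d$ so large that $\gamma=\tau_1^{-(d-1)}\tau_2^{-(p-d+1)}<1$. Let $\mathcal G$ be given by Lemma 3.3, and put $q_k=h_k/\Delta_k$.

For every $k$ we have $h_{k+1}\le h_k$ and $\Delta_{k+1}\ge\tau_1\Delta_k$, so $q_{k+1}\le q_k/\tau_1$. For large $k\in\mathcal G$ we have the better bound $q_{k+1}\le q_k/\tau_2$. Indeed, $\rho_k>3/4$ by Lemma 3.4(ii). If $\|s_k\|\ge0.8\Delta_k$, then $\Delta_{k+1}=\tau_2\Delta_k$. Otherwise $\Delta_{k+1}=\Delta_k$, and $h_{k+1}\le h_k/\tau_2$ by Lemma 3.4(iii).

Since $\mathcal G$ omits at most $d-1$ of any $p$ consecutive indices, $q_{k+p}\le\gamma q_k$ for all large $k$. Hence $q_k\to0$. By Lemma 3.4(i), $\|s_k\|/\Delta_k=O(q_k)\to0$ in $\mathcal G$. So Lemma 3.4(iii) applies to all large indices in $\mathcal G$, and

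$$h_{j+1}=o(h_j)\qquad\text{as }j\to\infty\text{ in }\mathcal G.$$

For each $k$, at least one index $j\in\{k,\dots,k+d-1\}$ lies in $\mathcal G$. By monotonicity, $h_{k+\ell}\le h_{j+1}$ and $h_j\le h_k$. Therefore $h_{k+\ell}=o(h_k)$, and (6) completes the proof. □

## 4 Conclusion

The superlinear convergence of RTR-SR1 has been reduced to the fact that an increasing chain of nonzero subspaces of $\mathbb R^d$ has at most $d-1$ strict inclusions. Taking $\mathcal M=\mathbb R^d$, $R_x(s)=x+s$ and $\mathcal T=\mathrm{id}$ gives a short proof of the Euclidean rate of [BKS96] as well.

The theorem obtained is slightly stronger than [HAG15, Theorem 3.18], since no Lipschitz condition is required and $d$ steps suffice. The saving of one step comes from using the secant equation that precedes a block. It is not specific to our method and could also be extracted from [HAG15, Lemma 3.14], which never selects the first of its $d+1$ steps. On the other hand, the compactness argument does not reproduce the explicit intermediate bound of that lemma, which depends on Lipschitz continuity and is not needed for the theorem.

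## References

[AMS08] P.-A. Absil, R. Mahony, and R. Sepulchre. *Optimization algorithms on matrix manifolds*. Princeton University Press, Princeton, NJ, 2008.

[Arg13] S. Arguillère. Approximation of sequences of symmetric matrices with the symmetric rank-one algorithm and applications, 2013. arXiv:1306.6255.

[BKS96] R. H. Byrd, H. F. Khalfan, and R. B. Schnabel. Analysis of a symmetric rank-one trust region method. *SIAM Journal on Optimization*, 6(4):1025–1039, 1996.

[CGT91] A. R. Conn, N. I. M. Gould, and Ph. L. Toint. Convergence of quasi-Newton matrices generated by the symmetric rank one update. *Mathematical Programming*, 50:177–195, 1991.

[DM74] J. E. Dennis, Jr. and J. J. Moré. A characterization of superlinear convergence and its application to quasi-Newton methods. *Mathematics of Computation*, 28(126):549–560, 1974.

[HAG15] W. Huang, P.-A. Absil, and K. A. Gallivan. A Riemannian symmetric rank-one trust-region method. *Mathematical Programming*, 150:179–216, 2015. Statement numbers refer to the preprint dated January 15, 2014.

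[KBS93] H. F. Khalfan, R. H. Byrd, and R. B. Schnabel. A theoretical and experimental study of the symmetric rank-one update. *SIAM Journal on Optimization*, 3(1):1–24, 1993.

[NW06] J. Nocedal and S. J. Wright. *Numerical optimization*. Springer, second edition, 2006.

[YLZC21] H. Ye, D. Lin, Z. Zhang, and X. Chang. Explicit superlinear convergence rates of the SR1 algorithm, 2021. arXiv:2105.07162.
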